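# A STRONGLY CONVERGENT ALGORITHM FOR MIXED SPLIT FEASIBILITY PROBLEMS WITH A SEPARATE PROJECTION BOUND FOR EVERY OUTPUT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent mixed split feasibility problems with $N$ output sets in real Hilbert spaces. The multi-step inertial viscosity method of Gong, Zhan, Wen, Wang and Duan converges strongly, but it projects onto every set at every step and comes with no rate. We propose a method that projects onto one set at a time. Let $R$ bound the distance to a solution, let $\varepsilon_i$ be the tolerance of the $i$th constraint, and let $\nu_i$ be the least $n$ with $Re_n(A_i)\le n\varepsilon_i$, where $e_n(A_i)$ are the entropy numbers of its operator. The linear equation counts as one more constraint. Given $R$ and the $\nu_i$, the method meets all tolerances with $O(\nu_i\log(N+1))$ projections onto the $i$th output set and $O(\sum_i\nu_i)$ projections in all, with absolute constants. Among deterministic methods, the first bound is optimal up to the logarithm whenever $\ker A_i^*$ is infinite-dimensional. A viscosity version converges strongly without any information on $R$ or on the spectra of the operators. Only projections are counted: the methods also apply the operators and solve finite-dimensional convex programs exactly.

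**Keywords.** Entropy numbers; Oracle complexity; Split feasibility problem; Viscosity approximation method.

**2020 MSC.** 47B06, 47J25, 90C25, 90C60.

## 1. Introduction

Given a bounded linear operator $A$ between real Hilbert spaces and closed convex sets $C$ and $Q$, the split feasibility problem asks for
$$x\in C\quad\text{with}\quad Ax\in Q.$$
It goes back to Censor and Elfving [6], and its basic solver is Byrne's CQ algorithm [3]. Among its extensions are the problem with multiple output sets [20] and the split equality problem [16]. Reich et al. [19] combined these two in the mixed split feasibility problem (MSFP), which asks for a point of
$$\Omega=\Big\{x\in C:\ A_ix\in Q_i\ (1\le i\le N),\ \ \sum_{i=1}^NB_iA_ix=y\Big\}.$$
We work under the same assumptions as [11].

(A.1) $\mathscr H,\mathscr H_1,\dots,\mathscr H_N,\mathscr K$ are real Hilbert spaces, and $C\subset\mathscr H$, $Q_i\subset\mathscr H_i$ are nonempty closed convex sets.

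(A.2) The operators $A_i:\mathscr H\to\mathscr H_i$ and $B_i:\mathscr H_i\to\mathscr K$ are bounded and linear.

(A.3) $y\in\mathscr K$.

(A.4) $\Omega\ne\emptyset$.

Put $A_{N+1}=\sum_{i=1}^NB_iA_i$ and $Q_{N+1}=\{y\}$. Then $\Omega$ is the zero set of
$$F(x)=\tfrac12d(x,C)^2+\tfrac12\sum_{i=1}^{N+1}d(A_ix,Q_i)^2 .$$
Gong et al. [11] added multi-step inertia and a strict contraction $h$ to the self-adaptive gradient method of [19].

**Algorithm 1** ([11, Algorithm 3]). With $\rho_n$ in a compact subset of $(0,2)$ and $\gamma_n=2\rho_nF(y_n)/\|\nabla F(y_n)\|^2$ (zero if the gradient vanishes), compute
$$y_n=x_n+\sum_{l=0}^{q-1}\Delta_{l,n}(x_{n-l}-x_{n-l-1}),\qquad x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)\big(y_n-\gamma_n\nabla F(y_n)\big).$$

Their Theorem 3.2 gives strong convergence to the point $x^*=P_\Omega h(x^*)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, and a safeguard keeps the inertial term $o(\alpha_n)$. It does not bound the work needed for a given accuracy.

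General results supply some bounds. Nesterov's method [18] applied to $F$ reaches accuracy $\varepsilon$ from distance $R$ with $O\big((1+\sum_i\|A_i\|^2)^{1/2}R/\varepsilon\big)$ projections onto *each* set. Thus every set pays for all the operators. Sliding [14] separates the costs of two terms of an objective, and exact values for separate projection budgets are known for two affine subspaces [13]. Sampling can improve the dependence on the number of constraints [5]. Spectral decay is exploited for quadratic and related objectives in [15]. The closest result known to us is that of Dong et al. [10]. They minimize a sum of convex functions, the $i$th depending on $d_i$ coordinates, with a total number of oracle calls that is nearly linear in $\sum d_i$ and logarithmic in the accuracy. That bound requires finite $d_i$.

We show that each output set need pay only for its own operator and tolerance, in any dimension and for any $N$, up to a factor $\log(N+1)$. Call $x$ an *$\varepsilon$-solution* if
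$$x\in C\quad\text{and}\quad d(A_ix,Q_i)\le\varepsilon_i\quad(1\le i\le N+1).$$
The entropy number $e_n(A)$ is the infimum of the radii $r$ such that $2^n$ balls of radius $r$ cover the image of the unit ball under $A$. Define
$$\nu(A,\mu)=\min\{n\ge1:\ e_n(A)\le n\mu\},\qquad \nu_i=\nu(A_i,\varepsilon_i/R).$$
Always $\nu_i\le1+\|A_i\|R/\varepsilon_i$. For compact operators $\nu_i$ is of smaller order, and for finite rank it is logarithmic in $1/\varepsilon_i$. Our results are as follows.

1. Given a point within distance $R$ of $\Omega$ and the numbers $\nu_i$, an $\varepsilon$-solution is found with $O(\nu_i\log(N+1))$ projections onto $Q_i$, for all $i$ at once. The total number of projections, including those onto $C$, is $O(\sum_{i=1}^{N+1}\nu_i)$ (Theorem 3.1 and Corollary 3.2).
2. A viscosity version converges strongly to the limit $x^*$ of Algorithm 1 under (A.1)–(A.4) alone, with a projection bound for every iterate. If no spectral information is supplied, this bound involves $\max_i\nu_i$ in place of $\nu_i$ (Theorem 3.3).
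3. If $\ker A_i^*$ is infinite-dimensional, every deterministic method needs at least $\nu_i/122-1$ projections onto $Q_i$ in the worst case, even when $Q_i$ is the only constraint (Theorem 4.1).

Our steps are much more expensive than those of Algorithm 1, and our constants are large. These are results on projection complexity.

Several ingredients come from earlier work. The barrier is a regularized form of the inscribed ellipsoid method [22]. Inner and outer approximations of each block are used in [10]. Identity (3.4) is of the type used in projective splitting [9], and the averaging is in the spirit of approachability [2]. We also use log-determinant estimates as in [7], weight doubling as in [8], shrinking projections [21], and resisting oracles [17].

## 2. Preliminaries

We write $g\otimes g$ for the operator $x\mapsto\langle g,x\rangle g$. Products of Hilbert spaces carry the Hilbert product norm.

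**Lemma 2.1** (see [1]). *Let $D$ be a nonempty closed convex set.*

(i) *$\langle x-P_Dx,w-P_Dx\rangle\le0$ for all $x$ and all $w\in D$.*

(ii) *If closed convex sets $D_j$ decrease to $D$, then $P_{D_j}x\to P_Dx$ in norm for all $x$.*

Entropy numbers are nonincreasing and satisfy $e_0(T)\le\|T\|$ and $e_{n+n'}(T+T')\le e_n(T)+e_{n'}(T')$. Let $V_k(T)$ be the supremum of $|\det(\langle T\varphi_a,\psi_b\rangle)_{a,b\le k}|$ over orthonormal $k$-tuples $(\varphi_a)$ and $(\psi_b)$, or $0$ if there are none. Then $V_k(T^*)=V_k(T)$ and $V_1(T)=\|T\|$. The next lemma is the estimate of Gordon, König and Schütt ([12]; see also [4]). We recall its proof.

**Lemma 2.2.** *For $n,k\ge1$,*
$$V_k(T)\le2^ne_n(T)^k,\qquad e_n(T)\le6\max_{1\le k\le n}\big(2^{-n}V_k(T)\big)^{1/k}.$$

*Proof.* For the first inequality, project a covering onto the span of the $\psi_b$ and compare volumes.

For the second, let $\lambda$ exceed the maximum, and let $Y$ be the spectral subspace of $(T^*T)^{1/2}$ for $(2\lambda,\infty)$. Then $k=\dim Y<n$, since otherwise $V_n(T)\ge(2\lambda)^n$. The image $\mathcal E$ of the unit ball of $Y$ contains the ball of radius $2\lambda$ of $T(Y)$. Comparing volumes inside $2\mathcal E$, a $4\lambda$-separated subset of $\mathcal E$ has at most $V_k(T)/\lambda^k\le2^n$ points (one point if $k=0$). As $\|T|_{Y^\perp}\|\le2\lambda$, we get $e_n(T)\le6\lambda$. □

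For a finite sequence $g_1,\dots,g_r$ put $\Lambda(g_k)=\log\det(I+\sum_kg_k\otimes g_k)$. Recall that $P\mapsto\log\det(I+P)$ is monotone and subadditive on positive operators of finite rank.

**Lemma 2.3.** (i) *$\Lambda(Td_k)\le n\log4+e_n(T)^2\sum_k\|d_k\|^2$, and the same bound holds for $\Lambda(T^*d_k)$.*

(ii) *With $g_0=0$ and $\beta>0$, we have $\Lambda(g_k)\le2\beta r+\Lambda\big((g_k-g_{k-1})/\beta\big)$.*

*Proof.* (i) Expand the determinant in principal minors of the Gram matrix. With $V_0=1$, Hadamard's inequality and Lemma 2.2 give
$$\exp\Lambda(Td_k)\le\sum_{S\subset\{1,\dots,r\}}V_{|S|}(T)^2\prod_{k\in S}\|d_k\|^2\le4^n\prod_k\big(1+e_n(T)^2\|d_k\|^2\big).$$
The same argument applies to $T^*$.

(ii) Let $\mathbf A$ and $\mathbf B$ have columns $g_k$ and $g_k-g_{k-1}$. Then $\mathbf B=\mathbf A\partial$, where $\partial$ is the identity minus a nilpotent shift. We have $\det\partial=1$ and $\partial+\partial^*\succeq0$, so $P=(\partial+\beta I)^*(\partial+\beta I)\succeq\partial^*\partial+\beta^2I$. Hence
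$$\det(I+\mathbf A^*\mathbf A)=\det(\partial^*\partial+\mathbf B^*\mathbf B)\le\det(P+\mathbf B^*\mathbf B)\le(1+\beta)^{2r}\det(I+\beta^{-2}\mathbf B^*\mathbf B).\qquad\square$$

We now define the barrier. Let $\mathcal L$ be a finite list of vectors in a Hilbert space. A positive definite operator $\Sigma$, with $\Sigma-I$ of finite rank, is *admissible* for $(v,\mathcal L)$ if
$$\langle l,v\rangle+\langle l,\Sigma l\rangle^{1/2}\le1\qquad(l\in\mathcal L).$$
With $\phi(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0$, put
$$\Phi_{\mathcal L}(v)=\|v\|^2+\inf\{\phi(\Sigma):\ \Sigma\text{ admissible for }(v,\mathcal L)\}.$$
This function increases with $\mathcal L$, and it is finite exactly when $\langle l,v\rangle<1$ for all $l\in\mathcal L$.

Compressing $\Sigma$ to $\operatorname{span}\mathcal L$ and extending it by the identity preserves admissibility. By Fischer's determinant inequality, it does not increase $\phi$. On that span $\phi$ has compact sublevel sets, and the problem is jointly convex in $(v,\Sigma^{1/2})$. Therefore $\Phi_{\mathcal L}-\|\cdot\|^2$ is convex and lower semicontinuous, and depends only on the component of $v$ in $\operatorname{span}\mathcal L$.

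**Lemma 2.4.** *Let $g$ be convex with values in $(-\infty,\infty]$, and let $v$ minimize $\Phi_{\mathcal L}+g$ with a finite value. If $\mathcal L'$ is obtained by appending a vector $l'$ with $\langle l',v\rangle=1$, then*
$$\inf(\Phi_{\mathcal L'}+g)\ge\min(\Phi_{\mathcal L}+g)+\tfrac16 .$$

*Proof.* Let $\Sigma_1$ be admissible for $(v,\mathcal L)$ and $\Sigma_2$ for $(v',\mathcal L')$. Put $\Delta=v'-v$ and $\bar v=v+\Delta/4$. We work in a finite-dimensional subspace containing $\Delta$, $\mathcal L'$ and the ranges of $\Sigma_1-I$ and $\Sigma_2-I$. From $\langle l',\Sigma_2l'\rangle^{1/2}\le-\langle l',\Delta\rangle$ we get
$$\langle\Delta,\Sigma_2^{-1}\Delta\rangle\ge1.\tag{2.1}$$
Define
$$Y=\Sigma_1^{1/2},\quad Z=(Y^{-1}\Sigma_2Y^{-1})^{1/2},\quad\Sigma_0=\tfrac12Y(I+Z)Y,\quad\Sigma=\Sigma_0+\tfrac1{16}\Delta\otimes\Delta .$$
For $l\in\mathcal L$ let $s_1=1-\langle l,v\rangle$ and $s_2=1-\langle l,v'\rangle$. Then $\|Yl\|\le s_1$ and $\|ZYl\|\le s_2$, so
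$$\langle l,\Sigma l\rangle\le\tfrac12s_1^2+\tfrac12s_1s_2+\tfrac1{16}(s_1-s_2)^2=\big(\tfrac34s_1+\tfrac14s_2\big)^2 .$$
Thus $\Sigma$ is admissible for $(\bar v,\mathcal L)$. Since $\frac12(I+Z)\preceq\frac34I+\frac14Z^2$,
$$\|\bar v\|^2+\operatorname{tr}\Sigma\le\tfrac34(\|v\|^2+\operatorname{tr}\Sigma_1)+\tfrac14(\|v'\|^2+\operatorname{tr}\Sigma_2).$$

Let $r_j$ be the eigenvalues of $Z$ and $\lambda^2$ the least of them, with $\lambda>0$. By (2.1), $\langle\Delta,\Sigma_0^{-1}\Delta\rangle\ge2\lambda^4/(1+\lambda^2)$. Consequently,
$$\frac{\det\Sigma}{(\det\Sigma_1)^{3/4}(\det\Sigma_2)^{1/4}}=\Big(1+\frac{\langle\Delta,\Sigma_0^{-1}\Delta\rangle}{16}\Big)\prod_j\frac{1+r_j}{2\sqrt{r_j}}\ge\frac1{2\lambda}+\frac\lambda2+\frac{\lambda^3}{16}.$$
As $\lambda^3\ge3\lambda-2$, the right side is at least $\sqrt{11/8}-1/8>\exp(1/24)$. It follows that
$$\Phi_{\mathcal L}(\bar v)\le\tfrac34\Phi_{\mathcal L}(v)+\tfrac14\Phi_{\mathcal L'}(v')-\tfrac1{24}.$$
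Add the convexity inequality for $g$ and use the minimality of $v$. □

The next lemma says that cuts whose normals follow a path of bounded quadratic variation leave the barrier small on their polar cone.

**Lemma 2.5.** *Let $n\ge2^{19}$, and suppose that $e_n(T)\le2^{-14}n$ or $e_n(T^*)\le2^{-14}n$. Let $\mathcal L$ consist of at most $300n$ vectors*
$$l_k=\Big(d_k+\frac1nTd_k'+\frac{\theta_k}{\sqrt n}T\zeta_k,\ c_k\Big),$$
*where $\|d_k\|,\|d_k'\|,|\theta_k|\le\frac12$, the $c_k$ are real with $|c_k|\le4^n$, and $\sum_k\|\zeta_k-\zeta_{k-1}\|^2\le700$ with $\zeta_0=0$. If $\langle l_k,v\rangle\le0$ for all $k$, then $\Phi_{\mathcal L}(v)\le\|v\|^2+10n$.*

*Proof.* Let $g_k=l_k-(d_k,0)$ and $\Sigma=(I+4\sum g_k\otimes g_k)^{-1}$. Then $\Sigma\preceq I$ and $\|\Sigma^{1/2}g_k\|\le\frac12$. So $\Sigma$ is admissible and $\phi(\Sigma)\le\Lambda(2g_k)$. Each $g_k$ is a sum of three vectors, whence
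$$\Lambda(2g_k)\le\Lambda\big(\sqrt{12}\,Td_k'/n\big)+\Lambda\big(\sqrt{3/n}\,T\zeta_k\big)+\log(1+3600n\cdot16^n).$$
The first term is at most $2n$ by Lemma 2.3(i), and the third is at most $3n$. By Lemma 2.3 with $\beta=1/300$, the second is at most
$$2n+n\log4+2^{-28}\cdot3\cdot300^2\cdot700\,n\le5n.\qquad\square$$

## 3. Main results

We give two algorithms. Algorithm 2 computes an $\varepsilon$-solution, and Algorithm 3 combines it with a viscosity step to obtain strong convergence.

The input of Algorithm 2 consists of a point $a\in\mathscr H$, a radius $R>0$, tolerances $\varepsilon_i>0$ and integers $b_i\ge1$ for $1\le i\le N+1$, an integer $m\ge1$, and positive weights $\pi_0,\dots,\pi_{N+1}$ with sum $1$. The index $0$ refers to $C$. Put
$$b_0=\sum_{i\ge1}b_i,\qquad n_i=2^{19}mb_i,\qquad G_i=4^{n_i},$$
and rescale the problem as follows:
$$\begin{aligned}&T_i=22RA_i/\varepsilon_i,&&D_i=22(Q_i-A_ia)/\varepsilon_i,&&(J_i,M_i,\alpha_i)=(T_i,I,n_i)\quad(i\ge1),\\&T_0=(mI,T_1,\dots,T_{N+1}),&&D_0=(C-a)/R,&&(J_0,M_0,\alpha_0)=(I,T_0,1/n_0).\end{aligned}$$
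Thus $T_i=M_iJ_i$, and $a+Rp\in\Omega$ if and only if $J_ip\in D_i$ for all $i$. A projection onto $D_i$ costs one projection onto the corresponding original set.

The algorithm stores a time $t\in[0,1]$ and a vector $X\in\mathscr H$. For each $i$ it stores lists $\mathcal O_{i,0},\dots,\mathcal O_{i,r_i}$ of *outer cuts*, a list $\mathcal I_i$ of *inner cuts*, and a vector $\bar\eta_i$ in the target space of $T_i$. The outer cuts define one common function of $(\xi,s)\in\mathscr H\times[1,\infty)$:
$$U(\xi,s)=\frac1s+\sum_i\frac{\pi_i}{n_i}\sum_{r=0}^{r_i}2^r\,\Phi_{\mathcal O_{i,r}}\big(\sqrt{n_i}\,(\xi,s/m)\big).$$
The inner cuts define, for each $i$, a function of $v=(\eta,\gamma)$, with $\eta$ in the target space of $T_i$ and $\gamma\in\mathbb R$:
$$\Psi_i(v)=\frac1{n_i}\Phi_{\mathcal I_i}(\sqrt{n_i}\,v)+\|\eta\|^2-\|\eta-\bar\eta_i\|^2-\langle v,(T_iX,G_it)\rangle .$$
We always write $v_i=(\eta_i,\gamma_i)$ for the current minimizer of $\Psi_i$. The function $U$ proposes a point $z$, and $X$ accumulates $z$ over time until some $\Psi_i$ calls for a projection.

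**Algorithm 2**

*Step 1.* Set $t=0$, $X=0$, $r_i=0$ and $\bar\eta_i=0$, and let all lists be empty.

*Step 2.* If $\min U>25$, or if some $\mathcal I_i$ has $100n_i$ entries, stop with failure. Otherwise let $(\xi,s)$ minimize $U$, and put $z=\xi/s$.

*Step 3.* Replace $(X,t)$ by $(X+\tau z,t+\tau)$, with the least $\tau\ge0$ after which either $t=1$ or
$$\langle v_i,(T_iz,G_i)\rangle\ge4\quad\text{for some }i.\tag{3.1}$$
If $t=1$, go to Step 5.

*Step 4.* Choose one $i$ satisfying (3.1) and compute
$$q=P_{D_i}(J_iz+\alpha_iM_i^*\eta_i),\qquad f=\frac{J_iz-q}{\sqrt{\alpha_i}},\qquad u=M_i^*\eta_i+\frac f{\sqrt{\alpha_i}},$$
$$\omega=\langle u,J_iz-q\rangle,\qquad\omega'=\langle v_i,(M_iq,G_i)\rangle .$$

- If $\omega<\omega'$, append $(M_iq,G_i)/(\sqrt{n_i}\,\omega')$ to $\mathcal I_i$.
- If $\omega\ge\omega'$, append $(J_i^*u,-m\langle u,q\rangle)/(\sqrt{n_i}\,s\omega)$ to $\mathcal O_{i,r_i}$ and replace $\bar\eta_i$ by $(\bar\eta_i+\eta_i)/2$. If that list now has $300n_i$ entries, increase $r_i$ by one and open an empty list.

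Return to Step 2.

*Step 5.* For each $i$, look for a point $q_i$ in the convex hull of the points $q$ computed for that index, such that $\|T_iX-M_iq_i\|\le11$. If all these points exist, stop with success and return $x=a+Rq_0$. Otherwise stop with failure.

Let $\Pi$ be the polyhedron of all points $a+Rp$ such that $\langle u,J_ip-q\rangle\le0$ for every outer cut made during the run. By Lemma 2.1(i), $\Omega\subset\Pi$. Moreover,
$$\langle l,(p,1/m)\rangle\le0\quad\text{for every outer cut }l,\text{ whenever }a+Rp\in\Pi.\tag{3.2}$$
So $U$ is proper, and each $\Psi_i$ is finite at $0$. These functions are strongly convex and lower semicontinuous. Their minimizers are therefore unique, and they lie in the span of finitely many known vectors. The minimizer $v_i$ depends continuously on $(X,t)$, so Step 3 is well defined. The denominators in Step 4 are positive by (3.5) below. Each pass uses one projection and a bounded number of applications of each $A_i$ and $A_i^*$.

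**Theorem 3.1.** *Assume (A.1)–(A.4), and put $K=2^{28}$.*

(i) *Algorithm 2 stops. The numbers $\kappa_0$ and $\kappa_i$ of projections onto $C$ and $Q_i$ satisfy*
$$\sum_{i=0}^{N+1}\pi_i\,2^{\kappa_i/(Kmb_i)}\le4.\tag{3.3}$$

(ii) *If it succeeds, then $x$ is an $\varepsilon$-solution and $\|x-a\|\le34R\big(d(a,\Pi)/R+1/m\big)^{1/2}$.*

(iii) *It succeeds if $d(a,\Pi)\le R$ and $mb_i\ge\nu(A_i,\varepsilon_i/R)$ for $1\le i\le N+1$.*

*Proof.* In Step 4 we have $\omega=\langle\eta_i,T_iz-M_iq\rangle+\|f\|^2$. Hence
$$\omega+\omega'=\langle v_i,(T_iz,G_i)\rangle+\|f\|^2\ge4+\|f\|^2,\tag{3.4}$$
and so
$$\max\{\omega,\omega'\}\ge2\max\{1,\|f\|\}.\tag{3.5}$$
Put $Z=\sum_i\pi_i(2^{r_i}-1)$. Let $w_{i,1},w_{i,2},\dots$ be the values of $\eta_i-\bar\eta_i$ at the successive outer cuts of index $i$, before $\bar\eta_i$ is updated. We proceed through six claims.

**Claim 1.** *After every step,*
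$$\min U\ge50Z,\qquad\min\Psi_i\ge-4t+\frac{|\mathcal I_i|}{6n_i}+\frac12\sum_k\|w_{i,k}\|^2.\tag{3.6}$$

The function $U$ is nonnegative and never decreases. A new outer cut $l$ satisfies $\langle l,\sqrt{n_i}(\xi,s/m)\rangle=1$. By Lemma 2.4, appending it to $\mathcal O_{i,r}$ raises $\min U$ by at least $2^r\pi_i/(6n_i)$. A full list thus contributes $50\cdot2^r\pi_i$, which proves the first inequality.

Initially $\min\Psi_i=0$, and $\Psi_i$ changes in three ways. If $\tau>0$ in Step 3, the new minimizer satisfies $\langle v_i,(T_iz,G_i)\rangle\le4$ by continuity, so $\min\Psi_i$ falls by at most $4\tau$. An inner cut $l$ satisfies $\langle l,\sqrt{n_i}v_i\rangle=1$, and the terms of $\Psi_i$ after the first have an affine sum. So by Lemma 2.4 such a cut raises $\min\Psi_i$ by at least $1/(6n_i)$. Finally, let $\bar\eta_i$ move by $w/2$, where $w=\eta_i-\bar\eta_i$. By strong convexity, the new function at $v=(\eta,\gamma)$ is at least
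$$\min\Psi_i+\|\eta-\eta_i\|^2+\langle\eta-\bar\eta_i,w\rangle-\tfrac14\|w\|^2\ge\min\Psi_i+\tfrac12\|w\|^2,$$
where all quantities are those before the move. This proves the claim.

**Claim 2.** *Assertion (i) holds.*

The first test in Step 2 is passed, since $U(0,1)\le2$. Whenever the test is passed, (3.6) gives $Z\le\frac12$, that is, $\sum\pi_i2^{r_i}\le\frac32$. So only finitely many cuts are made. Take the values $r_i$ at the last test passed. At most one projection follows it, so $\kappa_i\le300n_i(r_i+1)+100n_i$. Now (3.3) follows from $300n_i\le Kmb_i$ and $\frac32\cdot2^{4/3}<4$.

**Claim 3.** *Any chronological sequence $z_1,z_2,\dots$ of points produced in Step 2 satisfies, with $z_0=0$,*
$$\|z_k\|\le5,\qquad\sum_k\|z_k-z_{k-1}\|^2\le675.\tag{3.7}$$
*Moreover, (ii) holds.*

When the test is passed, $U$ is the sum of $1/s+W(\|\xi\|^2+s^2/m^2)$ and a nonnegative convex function, where $W=1+2Z\in[1,2]$. Thus $\|(\xi,s/m)\|\le5$ and $\|z\|\le5$. For $s,s'\ge1$,
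$$\frac1{s'}-\frac1s+\frac{s'-s}{s^2}=s'\Big(\frac1{s'}-\frac1s\Big)^2\ge\Big(\frac1{s'}-\frac1s\Big)^2 .$$
If primes refer to a later test that is passed, then $U'\ge U$, and therefore
$$\min U'-\min U\ge\|\xi'-\xi\|^2+(1/s'-1/s)^2 .$$
Since $z'-z=(\xi'-\xi)/s+(1/s'-1/s)\xi'$, we obtain $\|z'-z\|^2\le26(\min U'-\min U)$. The sum in (3.7) is thus at most $25+26\cdot25$.

Let $a+Rp=P_\Pi a$ and $\rho=\|p\|=d(a,\Pi)/R$. By (3.2), admissible operators remain admissible when $(\xi,s)$ moves in the direction $(p,1)$. Minimality therefore gives
$$\frac1{s^2}\le2W\big\langle(\xi,s/m),(p,1/m)\big\rangle\le20(\rho+1/m).$$
Hence $\|z\|\le5/s\le23(\rho+1/m)^{1/2}$. At time $1$, the vector $X$ is a convex combination of these points.

On success, $\|T_0(X-q_0)\|\le11$. This gives $\|X-q_0\|\le11/m$, and the bound on $\|x-a\|$ follows. It also gives $\|T_iq_0-q_i\|\le22$ for $i\ge1$. Since $q_i\in D_i$ for all $i$, we conclude that $x\in C$ and $d(A_ix,Q_i)\le\varepsilon_i$.

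*From now on assume the hypotheses of (iii).* For $i\ge1$ they give $e_{mb_i}(T_i)\le22mb_i$. By additivity, $e_{mb_0}(T_0)\le m+22mb_0$. Together with Lemma 2.2 this yields, for all $i\ge0$,
$$e_{n_i}(T_i)\le2^{-14}n_i,\qquad\|T_i\|\le2^{n_i-14}n_i.\tag{3.8}$$

**Claim 4.** *After every step, $|\mathcal I_i|\le84n_i$, $\sum_k\|w_{i,k}\|^2\le28$ and $\|v_i\|^2\le14$.*

The first component of an inner cut is
$$\frac{T_iz}{\sqrt{n_i}\,\omega'}-\frac f{\omega'}\quad(i\ge1),\qquad\frac{T_0z}{\sqrt{n_0}\,\omega'}-\frac{T_0f}{n_0\,\omega'}\quad(i=0),$$
and its last component lies in $[0,4^{n_i}]$. By (3.5), (3.7) and (3.8), Lemma 2.5 applies to $\mathcal I_i$, with the points $z$ as the $\zeta_k$. Hence
$$\Psi_i(v)\le10+2\|v\|^2-\langle v,(T_iX,G_it)\rangle\quad\text{if }\langle l,v\rangle\le0\text{ for all }l\in\mathcal I_i.\tag{3.9}$$
In particular, $\min\Psi_i+\|v_i\|^2\le\Psi_i(0)\le10$. Comparison with (3.6) proves the claim.

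**Claim 5.** *The algorithm does not fail in Step 2.*

The first component $l^1$ of an outer cut $l=(l^1,c)$ is
$$\frac{T_i^*\eta_i}{\sqrt{n_i}\,s\omega}+\frac{T_i^*f}{n_is\omega}\quad(i\ge1),\qquad\frac{T_0^*\eta_0}{\sqrt{n_0}\,s\omega}+\frac f{s\omega}\quad(i=0).$$
So $\|l^1\|\le\frac12+\|T_i\|$. From $\langle l,\sqrt{n_i}(\xi,s/m)\rangle=1$ and (3.8) we get $|c|\le m(1+5\|l^1\|)\le4^{n_i}$.

The values of $\eta_i$ at consecutive outer cuts differ by $w_{i,k+1}-\frac12w_{i,k}$. By Claim 4, their squared increments within one list, starting from $0$, sum to at most $14+\frac94\cdot28=77$. Thus Lemma 2.5 applies to every $\mathcal O_{i,r}$, with the operator $T_i^*$.

The point $p$ of Claim 3 satisfies (3.2), and $\|(p,1/m)\|^2\le2$. Therefore, after every step,
$$50Z\le\min U\le U(p,1)\le1+12(1+2Z).$$
This forces $Z\le\frac12$ and then $\min U\le25$. Claim 4 excludes the other cause of failure.

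**Claim 6.** *The algorithm succeeds in Step 5.*

Let $\beta$ be the distance from $(T_iX,G_i)$ to the convex cone generated by $\mathcal I_i$. The projection of $(T_iX,G_i)$ onto the polar cone has norm $\beta$. Taking one quarter of it as $v$ in (3.9), and using (3.6), we get $-4\le10-\beta^2/8$. So $\beta<10.6$.

As $G_i>\beta$, the nearest point of the cone has the form $\theta(M_iq_i,G_i)$, with $\theta>0$ and $q_i$ in the required convex hull. Then $|1-\theta|\le\beta/G_i$ and $\|T_iX-\theta M_iq_i\|\le\beta$. Using $\|X\|\le5$, (3.8) and $n_i\ge2^{19}$, we obtain
$$\|T_iX-M_iq_i\|\le\beta\,\frac{1+5\|T_i\|/G_i}{1-\beta/G_i}\le11.\qquad\square$$

Our default weights are
$$\pi_i=\frac{b_i}{4b_0}+\frac1{2(N+2)}\qquad(0\le i\le N+1).\tag{3.10}$$
With these weights, (3.3) implies
$$\kappa_i\le Kmb_i\log_2(8N+16),\qquad\sum_{i=0}^{N+1}\kappa_i\le8Km\sum_{i=1}^{N+1}b_i.\tag{3.11}$$
The first bound comes from a single term of (3.3). For the second, Jensen's inequality gives $\sum\pi_i\kappa_i/b_i\le2Km$, and $\pi_i/b_i\ge1/(4b_0)$.

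**Corollary 3.2.** *Let $d(a,\Omega)\le R$, and run Algorithm 2 with $m=1$, $b_i=\nu_i$ and the weights (3.10). It returns an $\varepsilon$-solution, and*
$$\kappa_i\le K\nu_i\log_2(8N+16)\quad(i\ge1),\qquad\sum_{i=0}^{N+1}\kappa_i\le8K\sum_{i=1}^{N+1}\nu_i .$$

Other weights distribute the work differently. For example, $\pi_i\ge1/((i+1)(i+2))$ gives $\kappa_i\le2K\nu_i\log_2(2i+4)$ for $i\ge1$. This bound involves neither $N$ nor any other constraint.

We turn to strong convergence. The next algorithm finds a sufficient radius and budget by itself.

**Algorithm 3**

*Step 1.* Choose a contraction $h:\mathscr H\to\mathscr H$ with constant $\delta<1$, points $a_0,\dots,a_{-q}\in\mathscr H$, and any $R>0$. Choose positive tolerances $\varepsilon_{i,j}\to0$ as $j\to\infty$, positive integers $b_{i,j}$, and positive integers $m_j\to\infty$. Set $\Pi_0=\mathscr H$ and $j=0$.

*Step 2.* Set $m=m_j$. Run Algorithm 2 with the data $a_j,R,\varepsilon_{i,j},b_{i,j},m$ and the weights (3.10), repeating until it succeeds. After each failure, double $R$ if $d(a_j,\Pi)>R$, and otherwise double $m$.

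*Step 3.* Let $x_j$ and $\Pi$ come from the successful run, and compute
$$\Pi_{j+1}=\Pi_j\cap\Pi,\qquad y_j=a_j+\sum_{l=0}^{q-1}\Delta_{l,j}(a_{j-l}-a_{j-l-1}),\qquad a_{j+1}=P_{\Pi_{j+1}}h(y_j).$$
The coefficients may be chosen in any way that ensures $\|y_j-a_j\|\to0$. Increase $j$ by one and return to Step 2.

Let $R_j$ be the radius at the end of stage $j$, and $f_j$ the number of times it is doubled in that stage. Let $\kappa_{i,j}$ be the projection counts of the stage, and put
$$\nu_{i,j}=\nu(A_i,\varepsilon_{i,j}/R_j),\qquad\bar m_j=\max\Big\{m_j,\ \max_{i\ge1}\frac{\nu_{i,j}}{b_{i,j}}\Big\}.$$

**Theorem 3.3.** *Under (A.1)–(A.4), every stage of Algorithm 3 is finite, and $\{x_j\}$ converges strongly to the unique solution of $x^*=P_\Omega h(x^*)$. Each $x_j$ lies in $C$ and satisfies $d(A_ix_j,Q_i)\le\varepsilon_{i,j}$ for $1\le i\le N+1$. We have $f_j=0$ for all but finitely many $j$, and*
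$$\kappa_{i,j}\le4K(1+f_j)\,\bar m_jb_{i,j}\log_2(8N+16)\quad(i\ge1),$$
$$\sum_{i=0}^{N+1}\kappa_{i,j}\le32K(1+f_j)\,\bar m_j\sum_{i=1}^{N+1}b_{i,j}.$$

*Proof.* **Claim 1.** *Every stage is finite and obeys the stated bounds.*

The radius is doubled only if $R<d(a_j,\Pi)\le d(a_j,\Omega)$, so $f_j$ is finite. By Theorem 3.1(iii), $m$ is doubled only if $mb_{i,j}<\nu(A_i,\varepsilon_{i,j}/R)$ for some $i$, which implies $m<\bar m_j$. The stage therefore ends, and the values of $m$ in its runs sum to at most $(4+2f_j)\bar m_j$. Summing (3.11) over the runs gives the bounds. Theorem 3.1(ii) gives the accuracy of $x_j$.

**Claim 2.** *The sequence $\{a_j\}$ converges strongly, and the radius is eventually constant.*

Let $\Pi_\infty=\bigcap_j\Pi_j\supset\Omega$, and let $\bar a$ be the fixed point of the contraction $P_{\Pi_\infty}h$. Then
$$\|a_{j+1}-\bar a\|\le\delta\|a_j-\bar a\|+\delta\|y_j-a_j\|+\|P_{\Pi_{j+1}}h(\bar a)-\bar a\| .$$
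The last two terms tend to zero, the last one by Lemma 2.1(ii). So $a_j\to\bar a$. In particular $\sup_jd(a_j,\Omega)<\infty$, and the radius is doubled only finitely often.

**Claim 3.** *$x_j\to\bar a$ and $\bar a=x^*$.*

The point $a_{j+1}$ lies in the polyhedron of the successful run of stage $j$. By Theorem 3.1(ii),
$$\|x_j-a_j\|\le34R_j\big(\|a_{j+1}-a_j\|/R_j+1/m_j\big)^{1/2}\to0.$$
Thus $x_j\to\bar a$. Since $x_j\in C$ and the tolerances tend to zero, $\bar a\in\Omega$. As $\bar a$ is the nearest point to $h(\bar a)$ in $\Pi_\infty\supset\Omega$, it is also the nearest in $\Omega$. Hence it is the unique fixed point of $P_\Omega h$. □

**Remark 3.4.** Consider a stage with $f_j=0$.

- The choice $b_{i,j}=1$ needs no spectral information and gives $O(N\max\{m_j,\max_i\nu_{i,j}\})$ projections in all.
- The choice $b_{i,j}=\lceil\nu_{i,j}/m_j\rceil$, computed with the current radius, gives four times the bounds of Corollary 3.2 with $\nu_{i,j}+m_j$ in place of $\nu_i$.

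The sequence $m_j$ may diverge arbitrarily slowly. The inertial term is permitted, but the bounds do not rely on it.

## 4. Lower bounds and examples

Since our results concern worst-case counts, we compare them with lower bounds rather than with numerical experiments.

**Theorem 4.1.** *Let $C=\mathscr H$, $B_i=0$ and $y=0$. Let $S\subset\{1,\dots,N\}$ be nonempty. Suppose that, for $i\in S$, the spaces $\ker A_i^*$ are infinite-dimensional and the spaces $(\ker A_i)^\perp$ are mutually orthogonal. Consider a deterministic method that knows the operators, accesses the sets $Q_i$ only through projections of points of its choice, and returns an $\varepsilon$-solution whenever $d(0,\Omega)\le R$. Then on some such instance*
$$\kappa_i\ge\frac1{122}\,\nu\Big(A_i,\frac{\sqrt{|S|}\,\varepsilon_i}R\Big)-1\qquad\text{for all }i\in S.$$

*Proof.* Take $Q_i=\mathscr H_i$ for $i\notin S$. The other sets are built independently while the method runs. Fix $i\in S$, drop the index, and put $R'=R/\sqrt{|S|}$ and $n=\lceil\nu(A,\varepsilon/R')/122\rceil-1$. We force at least $n$ projections. If $n=0$, take the whole space as $Q$. Otherwise $e_{3n}(A)\ge e_{122n}(A)>122n\varepsilon/R'$.

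By Lemma 2.2 and a singular value decomposition, there are $k\le3n$, orthonormal $\varphi_1,\dots,\varphi_k\in(\ker A)^\perp$, and orthonormal $\psi_1,\dots,\psi_k$ such that
$$A\varphi_j=\sigma_j\psi_j,\qquad\sigma_j>0,\qquad\Big(8^{-n}\prod_j\sigma_j\Big)^{1/k}\ge e_{3n}(A)/7 .$$
We keep intervals $[c_j-r_j,c_j+r_j]$ and heights $h_j$, initially with $c_j=0$ and $h_j=r_j=\sigma_jR'/\sqrt k$. Let $E$ be the maximum of the $2k$ affine functions
$$\ell(w)=h_j\Big(\frac12\pm\frac{\langle w,\psi_j\rangle-c_j}{r_j}\Big).$$
To *use* one of these functions means to replace $(c_j,r_j,h_j)$ by $(c_j\mp\frac34r_j,\frac14r_j,\frac18h_j)$. The new interval lies in the old one, and the function used is nonpositive when $\langle w,\psi_j\rangle$ is in it. All the functions remain $1$-Lipschitz. The function $E$ does not increase, because $\frac18(\frac12+|4\zeta\pm3|)\le\frac12+|\zeta|$ for real $\zeta$. After at most $n$ uses,
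$$E\ge\tfrac12\max_jh_j\ge\frac{R'e_{3n}(A)}{14\sqrt{3n}}.\tag{4.1}$$

Let $Q^0$ be the whole space. At the $t$th query $w_t$, with $t\le n$, choose a unit vector $d_t\in\ker A^*$ orthogonal to $w_t$, to $d_1,\dots,d_{t-1}$, and to all earlier answers. Put $g_t=5(d_1+\dots+d_{t-1})+2d_t$. Let $w'$ be the projection of $w_t$ onto
$$Q'=Q^{t-1}\cap\{w:E(w)\le\langle g_t,w\rangle\}.$$
This set is nonempty, since $Q^{t-1}$ and $E$ are invariant along $d_t$. Choose a current function $\ell_t$ with $\ell_t(w')=E(w')$, and set
$$Q^t=Q^{t-1}\cap\{w:\ell_t(w)\le\langle g_t,w\rangle\}.$$
Answer with $w''=P_{Q^t}w_t$, and then use $\ell_t$. After $n$ queries the set is frozen.

**Claim 1.** *Every answer lies in all later sets, and hence remains the correct projection.*

With $E$ taken before $\ell_t$ is used, let $\theta=(E(w'')-\langle g_t,w''\rangle)_+$, $\lambda'=\langle w',d_t\rangle$ and $\lambda''=\langle w'',d_t\rangle$. Since $w''+d_t\in Q^t$, Lemma 2.1(i) gives $\lambda''\ge0$. Also $\theta\le(E-\ell_t)(w'')$, which is at most twice the norm of the component of $w''-w'$ in the span of the $\psi_j$.

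Apply Lemma 2.1(i) to $w'\in Q^t$ and to $w''+\frac\theta2d_t\in Q'$, and add the two inequalities. This yields
$$\frac{\theta^2}4+(\lambda'-\lambda'')^2\le\|w'-w''\|^2\le\frac{\theta\lambda'}2\le\frac{\theta\lambda''}2+(\lambda'-\lambda'')^2+\frac{\theta^2}{16}.$$
So $\theta\le3\lambda''$. For $s>t$ it follows that
$$\ell_s(w'')\le E(w'')\le\langle g_t,w''\rangle+3\lambda''=\langle g_s,w''\rangle .$$

**Claim 2.** *At all times $d(0,\Omega)\le R$.*

The point $p=\sum_jc_j\varphi_j/\sigma_j$ has norm at most $R'$ and satisfies $\ell_t(Ap)\le0=\langle g_t,Ap\rangle$ for every function used. By orthogonality, the sum of these points over $i\in S$ is a solution of norm at most $R$.

**Claim 3.** *The method makes at least $n$ queries.*

The sets change finitely often, so by Claims 1 and 2 the method stops. Suppose it returns $x$ after $t-1<n$ queries to $Q$. Add one more constraint as above, this time with $\ell_t(Ax)=E(Ax)$. Claims 1 and 2 still hold. Since $\langle g_t,Ax\rangle=0$ and $\|\nabla\ell_t-g_t\|\le5\sqrt n$, inequality (4.1) gives
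$$d(Ax,Q)\ge\frac{R'e_{3n}(A)}{70\sqrt3\,n}>\varepsilon,$$
a contradiction. □

Taking $S=\{i\}$ shows that the bound on $\kappa_i$ in Corollary 3.2 is within a factor $O(\log(N+1))$ of what $Q_i$ requires on its own, up to one additional projection. This holds for every operator $A_i$ with infinite-dimensional $\ker A_i^*$.

Lemma 2.2 gives the values in Table 1. Different rows may occur for different constraints of the same problem.

*Table 1. Size of $\nu(A,\mu)$ for $\|A\|\le1$ and $0<\mu\le1/2$.*

| Operator | $\nu(A,\mu)$ |
|---|---|
| bounded | $O(1/\mu)$ |
| compact | $o(1/\mu)$ as $\mu\to0$ |
| singular values $O(k^{-s})$, $s>0$ | $O(\mu^{-1/(1+s)})$ |
| geometrically decaying singular values | $O(\log^2(1/\mu))$ |
| rank $d\ge1$ | $O(d\log(1/\mu))$ |

**Example 4.2.** In Theorem 4.1 let $S=\{1,\dots,N\}$, let each $A_i$ be a partial isometry of rank $d$, and let $\varepsilon_i=\mu R$. Then $e_n(A_i)\ge2^{-n/d}$, which gives $\nu(A_i,\mu)\ge\frac d2\log_2\frac1{d\mu}$. For $\mu\le(Nd)^{-2}$ below a small absolute constant, Corollary 3.2 and Theorem 4.1 show that the optimal deterministic total is
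$$\Theta\big(Nd\log(1/\mu)\big)\ \text{projections}.$$
By contrast, the stacked operator $(A_1,\dots,A_N)$ is a partial isometry of rank $Nd$. Suppose a guarantee treats $Q_1\times\dots\times Q_N$ as one arbitrary convex set, with tolerance $\mu R$. By Theorem 4.1, it must allow a multiple of $Nd\log(1/\mu)$ projections onto that set, and each of these consists of $N$ projections. Our total is smaller by a factor of order $N$.

## 5. Concluding remarks

Under the assumptions of [11], we obtained strong convergence to the same viscosity solution, with iterates in $C$ and a projection bound for every output set. When the numbers $\nu_i$ are supplied, the bound for a set depends on the rest of the problem only through the radius and a logarithm of $N$, apart from the arbitrarily slowly growing term $m_j$ in the viscosity version.

We do not know whether this logarithm can be removed from all individual bounds at once. The total bound has no such factor and is sharp in Example 4.2, but we do not claim that it is sharp for every family of operators, or for randomized methods. It would also be useful to reach the same counts with cheaper auxiliary problems.
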